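# Volume Counting as a Short Route to Guarantees for Entropy-Based Hallucination Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallucinations of a language model can be flagged by comparing its token entropies with a reference distribution. Villani et al. support one such detector, the Calibrated Entropy Score (CES), with two theorems: a random-length Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and exponential bounds on the detection errors. Their proofs import Massart's sharp DKW inequality and Hoeffding's inequality. We prove both theorems from first principles, with the same hypotheses and constants. The work is done by two short lemmas. One compares volumes in the cubes $[0,1]^n$ and $[-\lambda,1]^n$, and the other chooses $\lambda$ in closed form. No martingale, maximal inequality, saddle point or Pinsker inequality is needed. We also show that a supplementary bound in the appendix of Villani et al. is false, and we repair it.

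## 1 Introduction

A language model produces a next-token distribution at every step, and the entropies of these distributions carry information about whether its answer is correct. Villani, Deshpande, Seshadri, Yalovetzky and Kumar [1] turn this signal into a hypothesis test. They pool the entropies of faithful generations into a reference cumulative distribution function (CDF), and score a new generation by evaluating that CDF at its mean and maximum entropy.

Their calibration theorem says that the pooled CDF is uniformly accurate even though the generations have random lengths. Their power theorem says that both error rates of the test decay exponentially. Almost all of the difficulty lies in one quoted result, the DKW inequality [2] with Massart's constant [3]. Shortening the reduction to that result would leave the difficulty untouched, so we prove the inequality as well.

**Contributions.**

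- **A direct proof of the sharp deviation bound.** We obtain the one-sided bound $e^{-2n\epsilon^2}$, for every $n$, every $\epsilon>0$ and every distribution, from a volume count and two second derivatives.
- **Both guarantees from one estimate.** The calibration and power theorems each follow from this bound in a few lines. No lemma of [1] and no concentration inequality is assumed.
- **A correction.** The appendix version of the power theorem [1, Theorem 5(a)] contains an additional bound. We give a counterexample, and prove the bound with its side condition reversed.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\operatorname{vol}$ for Lebesgue measure. The set of real vectors of length between $1$ and $M$ is $\mathbb R_M^\star$. For CDFs $F$ and $G$, put $d_{KS}(F,G)=\sup_x|F(x)-G(x)|$. The quantile function $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ satisfies

$$F^{-1}(p)\le x\iff p\le F(x)\qquad(0<p\le1,\ x\in\mathbb R).\tag{1}$$

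**Token entropies.** With a vocabulary of size $d\ge2$, token entropies lie in $[0,B]$, where $B=\log d$. For a generation with entropies $h^{(1)},\dots,h^{(m)}$, let $\bar h$ be their mean and $h_{\max}$ their maximum. The faithful and hallucinated entropy CDFs are $F_0$ and $F_1$. The mean of $F_j$ is $\mu_j$, and its right endpoint is $\zeta_j=\sup\{z:F_j(z)<1\}$.

## 3 Methodology

We first bound the deviation of an empirical CDF at a fixed sample size. We then apply that bound twice, once to the calibration data and once to the generation being tested.

**Enlarging the cube.** A uniform sample of size $n$ is a point of $[0,1]^n$. Its empirical CDF exceeds the true one by at least $\epsilon$ when, for some $k$, at least $k$ coordinates are at most $t_k=k/n-\epsilon$. Sort such points by the largest such $k$, and move the lower faces of the cube from $0$ to $-\lambda$. The $k$-th class stretches in exactly $k$ coordinates, so its volume is multiplied by $(1+\lambda/t_k)^k$. The whole cube grows only by $(1+\lambda)^n$.

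**Choosing the enlargement.** One explicit $\lambda$ makes every class grow by a factor of at least $(1+\lambda)^ne^{2n\epsilon^2}$. The enlarged classes are disjoint and fit in the enlarged cube, so their original volume is at most $e^{-2n\epsilon^2}$.

**Calibration.** Conditioning on the generation lengths gives the first guarantee.

**Theorem 1** (Random-length DKW inequality, informal)**.** *Suppose that a faithful generation has random length $T$ and that, given $T$, its entropies are i.i.d. with CDF $F_0$. The CDF $\widehat F_0$ pooled from $L$ independent generations satisfies*

$$\mathbb P\big(d_{KS}(\widehat F_0,F_0)\ge\epsilon\big)\le2\big(\mathbb E\,e^{-2T\epsilon^2}\big)^L\le2e^{-2L\epsilon^2}.$$

Appendix A contains the precise statement and the whole proof.

**Hypothesis test.** The score analysed in [1] is

$$\mathrm{CES}=\sqrt{F_0(\bar h)\,F_0(h_{\max})}.$$

It is compared with a threshold $c=\sqrt{F_0(\mu)F_0(\zeta)}$, where $\mu$ and $\zeta$ are parameters. Integrating the deviation bound controls $\bar h$ and gives the second guarantee.

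**Theorem 2** (Power of CES, informal)**.** *For i.i.d. entropies, if $\mu_0<\mu<\mu_1$ and $\zeta_0<\zeta<\zeta_1$, then the false positive and false negative rates at threshold $c$ decay exponentially in $m$.*

Appendix B gives the finite-sample bounds and their proof.

## 4 Related Work

**Guarantees for CES.** Theorems 1 and 2 are due to Villani et al. [1]. They derive the first from Massart's inequality and a $\pi$–$\lambda$ lemma on conditioned product measures. They derive the second from Hoeffding's inequality [4] through separate lemmas on the mean and the maximum. Our final deductions keep their ideas, namely conditioning on the lengths and taking a union bound. The main simplification is in the estimate underneath.

**The sharp DKW inequality.** Dvoretzky, Kiefer and Wolfowitz [2] left the leading constant unspecified. Massart [3] found the sharp constant by a long analytic argument, with a restriction on $\epsilon$ in the one-sided case. Reeve [5] removed the restriction with a much shorter proof. Le Boudec [6] has since given an elementary proof, which he describes as simpler and less technical than these.

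**Closest argument.** We build on [5]. The weight $(1+\lambda)^{-n}(1+\lambda/t)^k$ is Reeve's reverse martingale, and Lemma 1 is what optional stopping would give for it. The convexity in Lemma 2 also has a counterpart in his paper. Reeve proves a stronger, local result, but reaching $e^{-2n\epsilon^2}$ by his route takes several steps that we avoid.

| Task | Reeve [5] | This paper |
|---|---|---|
| Control all thresholds | Continuous-parameter reverse martingale, Doob's inequality, dyadic limit | Disjoint subsets of a cube |
| Find $\lambda$ | Saddle point, built with an implicit function lemma and the intermediate value theorem | Closed formula |
| Reach the exponent $2\epsilon^2$ | Inversion of the Bernoulli relative entropy, then a Pinsker-type inequality | $p(1-p)\le\frac14$ |

Two further ingredients are classical. Splitting by an extreme crossing underlies the exact formula of Smirnov [7] and of Birnbaum and Tingey [8], and the resulting volume count is a relative of Abel's binomial identity. Inequality (4) below is the Bernoulli case of Hoeffding's lemma [4], with its usual proof.

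## 5 Conclusion

The calibration and power guarantees for CES, including Massart's constant, follow from comparing two cubes. A single explicit enlargement works for all thresholds and all sample sizes.

**Limitations.** Only part of the abstract of [6] was available to us. We therefore cannot compare our proof with it step by step, or rule out overlap. We keep the independence assumptions of [1], and, as there, the power theorem uses the true $F_0$. The one assertion of [1, Theorems 4 and 5] that we do not prove is the false bound treated in Appendix B.2.

## Appendix A: Theory for Calibration

Fix $n\ge1$ and $\epsilon>0$, and put $t_k=k/n-\epsilon$ for $k\in[n]$. For $u\in\mathbb R^n$, let $N_u(t)=\#\{i:u_i\le t\}$. Call $k$ a *crossing* of $u$ if $N_u(t_k)\ge k$. Let $A_k$ be the set of points whose largest crossing is $k$. These are disjoint Borel sets.

**Lemma 1** (Enlarging the cube)**.** *For every $\lambda>0$,*

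$$\sum_{k:\,t_k>0}\Big(1+\frac\lambda{t_k}\Big)^k\operatorname{vol}\big(A_k\cap[0,1]^n\big)\le(1+\lambda)^n.\tag{2}$$

*Proof.* Fix $k$ with $t_k>0$. A point of $A_k$ has exactly $k$ coordinates in $(-\infty,t_k]$, since otherwise $k+1$ would be a crossing. Moving these coordinates within $(-\infty,t_k]$ changes no count $N_u(t_j)$ with $j\ge k$, so the point stays in $A_k$. Hence, for $b\ge0$,

$$A_k\cap[-b,1]^n=\bigsqcup_{S\subseteq[n],\ |S|=k}[-b,t_k]^S\times C_S,$$

where $C_S\subseteq(t_k,1]^{[n]\setminus S}$ does not depend on $b$. The volume of this set is therefore a constant times $(t_k+b)^k$. Comparing $b=0$ with $b=\lambda$ shows that the $k$-th term of (2) equals $\operatorname{vol}(A_k\cap[-\lambda,1]^n)$. By disjointness, these terms sum to at most $(1+\lambda)^n$. ∎

Next we choose one $\lambda$ that makes every weight in (2) large.

**Lemma 2** (Choosing the enlargement)**.** *There is a $\lambda>0$, depending only on $\epsilon$, such that*

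$$(t+\epsilon)\log\Big(1+\frac\lambda t\Big)\ge\log(1+\lambda)+2\epsilon^2\qquad\text{for all }t>0.\tag{3}$$

*Proof.* For $s>0$, let $\varphi(s)=s/(e^s-1)$. Since $e^{-s}>1-s$ and $\tanh(s/2)<s/2$,

$$\varphi'(s)=\frac{(1-s)e^s-1}{(e^s-1)^2}<0,\qquad\varphi''(s)=\frac{e^s\,[\,s(e^s+1)-2(e^s-1)\,]}{(e^s-1)^3}>0.$$

Define the positive numbers

$$\lambda=-\frac{\epsilon}{\varphi'(4\epsilon)},\qquad a=\frac{\lambda}{e^{4\epsilon}-1}.$$

With $s=\log(1+\lambda/t)$, that is, $t=\lambda/(e^s-1)$, the left side of (3) becomes $\lambda\varphi(s)+\epsilon s$. This function is convex, and its derivative vanishes at $s=4\epsilon$. Its minimum is therefore $4\epsilon a+4\epsilon^2$.

For the right side, let $\psi(s)=\log(1+a(e^s-1))$ for $s\ge0$. Then $\psi(0)=0$, $\psi'(0)=a$ and $\psi''=\psi'(1-\psi')\le\frac14$. None of this requires $a\le1$. Integrating twice gives

$$\psi(s)\le as+s^2/8.\tag{4}$$

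Thus $\log(1+\lambda)+2\epsilon^2=\psi(4\epsilon)+2\epsilon^2\le4\epsilon a+4\epsilon^2$. ∎

Together the lemmas give the sharp bound at a fixed sample size.

**Proposition 1** (One-sided deviations)**.** *Let $\widehat F$ be the empirical CDF of $n$ i.i.d. real random variables with an arbitrary CDF $F$. For every $\epsilon>0$, each of the events*

$$\Big\{\sup_x\big(\widehat F(x)-F(x)\big)\ge\epsilon\Big\},\qquad\Big\{\sup_x\big(F(x)-\widehat F(x)\big)\ge\epsilon\Big\}$$

*has probability at most $e^{-2n\epsilon^2}$.*

*Proof.* For $u\in(0,1)^n$, let $D(u)=\max_{0\le t\le1}(N_u(t)/n-t)$. The maximum exists because the function is right-continuous and decreases between its finitely many jumps. Suppose that $D(u)\ge\epsilon$, with the maximum attained at $t$. Then $k=N_u(t)$ satisfies $k\ge1$ and $t\le t_k$, so $k$ is a crossing. Every crossing $j$ of $u$ has $t_j>0$, because the coordinates of $u$ are positive.

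Take $\lambda$ from Lemma 2. Since $n(t_k+\epsilon)=k$, inequality (3) gives $(1+\lambda/t_k)^k\ge(1+\lambda)^ne^{2n\epsilon^2}$ whenever $t_k>0$. For $U$ uniform on $(0,1)^n$, Lemma 1 now yields

$$\mathbb P(D(U)\ge\epsilon)\le\sum_{k:\,t_k>0}\operatorname{vol}\big(A_k\cap[0,1]^n\big)\le e^{-2n\epsilon^2}.$$

By (1), we may realise the sample as $F^{-1}(U_1),\dots,F^{-1}(U_n)$, and then $\widehat F(x)=N_U(F(x))/n$. So $\widehat F-F\le D(U)$ everywhere, which proves the first bound. The point $U'=(1-U_i)_{i\in[n]}$ is also uniform, and

$$t-N_U(t)/n\le N_{U'}(1-t)/n-(1-t)\le D(U')\qquad(0\le t\le1).$$

Taking $t=F(x)$ proves the second bound. ∎

We can now prove [1, Theorem 4].

**Theorem 3** (Random-length DKW inequality)**.** *Let $\boldsymbol X$ be a random element of $\mathbb R_M^\star$ with length $T$, and let $\mathbb P_0$ be a distribution on $\mathbb R$ with CDF $F_0$. Assume that, whenever $\mathbb P(T=m)>0$, the law of $\boldsymbol X$ given $T=m$ is $\mathbb P_0^m$. Let $\boldsymbol X_1,\dots,\boldsymbol X_L$ be independent copies of $\boldsymbol X$, with lengths $T_1,\dots,T_L$, and set*

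$$\widehat F_0(x)=\frac1{T_1+\dots+T_L}\sum_{i=1}^L\sum_{k=1}^{T_i}\mathbf 1\{X_{i,k}\le x\}.$$

*For all $\epsilon>0$ and all lengths $m_1,\dots,m_L$ of positive probability,*

$$\mathbb P\big(d_{KS}(\widehat F_0,F_0)\ge\epsilon\ \big|\ T_1=m_1,\dots,T_L=m_L\big)\le2e^{-2(m_1+\dots+m_L)\epsilon^2}.\tag{5}$$

*Moreover,*

$$\mathbb P\big(d_{KS}(\widehat F_0,F_0)\ge\epsilon\big)\le2\big(\mathbb E\,e^{-2T\epsilon^2}\big)^L\le2e^{-2L\epsilon^2}.\tag{6}$$

*Proof.* Draw independent copies $T_1,\dots,T_L$ of $T$. Independently of them, draw an $L\times M$ array $(Y_{i,k})$ of i.i.d. variables with law $\mathbb P_0$. The truncated rows $(Y_{i,1},\dots,Y_{i,T_i})$ are independent and each has the law of $\boldsymbol X$, so we may take them as the $\boldsymbol X_i$.

Conditioning on the lengths leaves the law of the array unchanged. Proposition 1 with $n=m_1+\dots+m_L$ therefore gives (5). Averaging (5) over the independent lengths gives the first inequality in (6), and $T\ge1$ gives the second. ∎

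## Appendix B: Theory for the Score

### B.1 Power analysis

Write $\mathbb P^m_{F_j}$ for the law of $m$ i.i.d. entropies with CDF $F_j$, and $\widehat F$ for their empirical CDF. The entropies lie in $[0,B]$, so

$$\mu_j-\bar h=\int_0^B\big(\widehat F(x)-F_j(x)\big)\,dx.$$

A deviation of the mean by $\delta>0$ thus forces a one-sided deviation of the CDF by at least $\delta/B$. Proposition 1 then gives Hoeffding's bounds

$$\mathbb P^m_{F_j}(\bar h\le\mu_j-\delta)\le e^{-2m\delta^2/B^2},\qquad\mathbb P^m_{F_j}(\bar h\ge\mu_j+\delta)\le e^{-2m\delta^2/B^2}.\tag{7}$$

The next statement is [1, Theorem 2]. It is also [1, Theorem 5] without the supplementary bound discussed in B.2.

**Theorem 4** (Power of CES)**.** *Let $c=\sqrt{F_0(\mu)F_0(\zeta)}$.*

*(a) **True positive rate.** If $\mu<\mu_1$ and $\zeta<\zeta_1$, then*

$$\mathbb P^m_{F_1}(\mathrm{CES}\ge c)\ge1-F_1(\zeta)^m-e^{-2m(\mu_1-\mu)^2/B^2}.$$

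*(b) **False positive rate.** If $\mu>\mu_0$ and $\zeta>\zeta_0$, then*

$$\mathbb P^m_{F_0}(\mathrm{CES}>c)\le e^{-2m(\mu-\mu_0)^2/B^2}.$$

*(c) **Consistency.** If both sets of conditions hold, these two probabilities tend to $1$ and $0$, respectively, as $m\to\infty$.*

*Proof.* (a) Since $F_0$ is nondecreasing, $\mathrm{CES}<c$ forces $h_{\max}\le\zeta$ or $\bar h\le\mu$. The first event has probability $F_1(\zeta)^m$, and (7) bounds the second.

(b) Here $F_0(\zeta)=1\ge F_0(h_{\max})$, so $\mathrm{CES}>c$ forces $\bar h>\mu$. Apply (7).

(c) Since $\zeta<\zeta_1$, we have $F_1(\zeta)<1$. All the error terms in (a) and (b) therefore tend to zero exponentially. ∎

### B.2 The supplementary bound

In [1, Theorem 5(a)] it is further asserted that, under the hypotheses of (a) and the condition $c>F_0(\mu_1)$,

$$\mathbb P^m_{F_1}(\mathrm{CES}<c)\le\exp\Big(-\frac{2m\,(F_0^{-1}(c)-\mu_1)^2}{B^2}\Big).\tag{8}$$

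This is the form reached in the proof there, which applies a lower-tail bound at a point above the mean. The displayed statement has $F_0^{-1}(c-\mu_1)$ in place of $F_0^{-1}(c)-\mu_1$. The example below refutes both forms.

**Proposition 2** (Corrected side condition)**.** *Under $c>F_0(\mu_1)$, inequality (8) can fail for every $m\ge1$, even when the hypotheses of Theorem 4(c) hold. Under $0<c\le F_0(\mu_1)$, it always holds.*

*Proof.* Take $d=3$, so that $1.09<B<1.1$. Let $F_0$ be uniform on $[0,1]$, and let $F_1$ put mass $0.99$ at $0.64$ and mass $0.01$ at $B$. Choose $\mu=0.64$ and $\zeta=1.05$. Then

$$\mu_0<\mu<\mu_1<0.65,\qquad\zeta_0<\zeta<\zeta_1,\qquad c=0.8>F_0(\mu_1).$$

Both $F_0^{-1}(c)-\mu_1$ and $F_0^{-1}(c-\mu_1)$ equal $0.8-\mu_1>0.15$, so the claimed bound is less than $e^{-0.037m}$. However, with probability $0.99^m>e^{-0.011m}$ every entropy equals $0.64$, and then $\mathrm{CES}=0.64<c$.

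Now suppose that $0<c\le F_0(\mu_1)$, and put $q=F_0^{-1}(c)$. By (1), $q\le\mu_1$. Since $h_{\max}\ge\bar h$, we have $\mathrm{CES}\ge F_0(\bar h)$. So $\mathrm{CES}<c$ forces $\bar h<q$, again by (1). If $q<\mu_1$, then (7) gives (8). If $q=\mu_1$, then (8) is trivial. ∎
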